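# The general regularisation scheme in total variation: a sharp entropy condition for conditional density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nadaraya–Watson estimator converges in total variation for every conditional density. We ask whether the general regularisation scheme with a product kernel does too, and show that it does not. For a product $k_Xk_Y$ of Sobolev kernels, the Tikhonov and Landweber estimators are consistent whenever the conditional entropy of the response is finite, and this integrability condition is sharp. Just below the threshold, a single conditional density defeats all admissible values of the regularisation parameter at once, even after normalisation. If $k_X$ is itself a product of $m$ kernels, the threshold becomes a finite $m$-th moment of the log-density. The main tool is a uniform bound from $L\log^mL$ to $L^1$ for spectral filters of a tensor product operator.

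## 1 Introduction

This paper studies the total variation error of spectral methods for conditional density estimation (CDE). The general regularisation scheme (GRS) replaces the inverse of a kernel operator by a spectral filter, with Tikhonov regularisation and Landweber iteration as the main examples (Bauer et al., 2007). Germain (2026) brought it to CDE by pairing the covariates with an auxiliary variable and filtering the operator of a product kernel $k_Xk_Y$. That work proves convergence rates and reports good performance against the Nadaraya–Watson estimator (NW). It also suggests normalising the estimate by taking its positive part and dividing by the integral.

Its first assumption is that the conditional density is square-integrable. To our knowledge, the other analyses of regularised least-squares estimators of densities and density ratios need at least as much (Kanamori et al., 2012; Que and Belkin, 2013; Della Vecchia et al., 2025). A conditional density, however, is only guaranteed to be integrable, which makes total variation the natural loss. In this loss, NW and partitioning estimators are consistent for every conditional density (Devroye, 1983; Györfi and Kohler, 2007). We ask whether the same holds for GRS and, if not, how much integrability it needs.

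The answer is governed by the product structure, which makes the filter a smooth cut-off to a hyperbolic cross. It is classical that hyperbolic means of Fourier series have unbounded Lebesgue constants (see e.g. Dũng et al., 2018), but this does not identify the functions for which they converge in $L^1$. Sharp Orlicz classes are known for some other multivariate means (Goginava and Gogoladze, 2015). The closest results are the sharp bounds for maximal averages over incomparable dyadic rectangles, due to Rey (2026) in the plane and to Martikainen (2026) for any number of parameters. A form of their inequality is one of our ingredients. The operators of GRS have kernels that change sign, and they depend on a design density that is merely measurable. Much of our work goes into reducing them to dyadic averages without losing a logarithm.

In Section 2, we extend the scheme to integrable targets and state the main inequality. In Section 3, we deduce a consistency theorem for CDE, show that it is sharp, and compare GRS with other kernel estimators. The proofs are in the appendices.

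In summary, we (i) prove consistency of GRS in total variation under a logarithmic moment condition in place of square-integrability, (ii) show that the condition is sharp for every kernel and design in our class, and (iii) show that neither normalisation nor a data-driven parameter restores universal consistency, whereas inverting the factors separately does.

## 2 The general regularisation scheme for integrable targets

### 2.1 A framework with product kernels

Let $X$ take values in $\mathcal X=[0,1]^d$ and $Y$ in $[0,1]$, with conditional density $f_*(x,y)=q_{Y|X=x}(y)$. Let $U$ be uniform on $[0,1]$ and independent of $(X,Y)$, and set $Z=(X,U)$. We write $\|\cdot\|_p$ for the norm of $L^p(Z)$ and $\langle f,g\rangle=\mathbb E[f(Z)g(Z)]$. If $f$ is a conditional density, then $\|f-f_*\|_1$ is twice the total variation distance between the two conditional laws, averaged over $X$.

We split the covariates into $m\ge1$ blocks $x^i\in[0,1]^{d_i}$ and give the response the index $0$, so that $d_0=1$. The kernel is
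$$
k\big((x,y),(\bar x,\bar y)\big)=k_0(y,\bar y)\prod_{i=1}^mk_i(x^i,\bar x^i).
$$
We make two assumptions:

- **(B1)** The blocks $X^1,\dots,X^m$ are independent, and each has a density that is bounded above and away from zero on its cube.
- **(B2)** For $0\le i\le m$, the reproducing kernel Hilbert space $\mathcal H_i$ of $k_i$ is the Sobolev space of integer order $s_i>d_i/2$ on $[0,1]^{d_i}$, with norm
$$
\|u\|_{\mathcal H_i}^2=\sum_{|\alpha|\le s_i}a_{i,\alpha}\int|\partial^\alpha u|^2dx+\int|u|^2d\rho_i,
$$
where $a_{i,\alpha}>0$ and $\rho_i$ is a finite measure, possibly zero. The kernels are scaled so that $k_i(x,x)\le1$.

The case $m=1$ is the kernel $k_Xk_Y$ of Germain (2026), and (B1) then involves no independence. The Laplace kernel on $[0,1]$ satisfies (B2), with $\rho_i$ carried by the endpoints.

Let $\mathcal H$ be the space of $k$ and let $\mathcal Lf=\mathbb E[k(\cdot,Z)f(Z)]$. This operator maps $L^1(Z)$ into $\mathcal H$ with norm at most one, and it is the tensor product of the operators $\mathcal L_i$ of the factors. In particular, $b=\mathcal Lf_*=\mathbb E[k(\cdot,(X,Y))]$ is defined for every conditional density.

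### 2.2 Regularisation

Let $((x_i,y_i))_{i=1}^n$ and $(u_j)_{j=1}^{n_u}$ be independent i.i.d. samples of $(X,Y)$ and $U$, where $n_u$ depends on $n$. As in Setting (S2) of Germain (2026), we set
$$
\hat{\mathcal L}f=\frac1{nn_u}\sum_{i,j}k(\cdot,(x_i,u_j))f(x_i,u_j),\qquad
\hat b=\frac1n\sum_ik(\cdot,(x_i,y_i)),\qquad
\hat f_\lambda=g_\lambda(\hat{\mathcal L})\hat b
$$
for $\lambda\in(0,1]$. Throughout, $g_\lambda$ is the Tikhonov or the Landweber regulariser,
$$
g_\lambda(\sigma)=\frac1{\sigma+\lambda}\qquad\text{or}\qquad g_\lambda(\sigma)=\delta\sum_{j=0}^{\lfloor1/\lambda\rfloor-1}(1-\delta\sigma)^j,
$$
with a fixed step size $\delta\in(0,1]$.

The normalised estimator is $\tilde f_\lambda=(\hat f_\lambda)_+/\int_0^1(\hat f_\lambda)_+dy$, with $\tilde f_\lambda(x,\cdot)=1$ when the denominator vanishes. Since $\int|\tilde f_\lambda-(\hat f_\lambda)_+|dy=|1-\int(\hat f_\lambda)_+dy|$, we have
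$$
\|\tilde f_\lambda-f_*\|_1\le2\|\hat f_\lambda-f_*\|_1. \tag{1}
$$
The population version of $\hat f_\lambda$ is $T_\lambda f_*$, where
$$
T_\lambda=g_\lambda(\mathcal L)\mathcal L=\phi_\lambda(\mathcal L),\qquad\phi_\lambda(\sigma)=\sigma g_\lambda(\sigma).
$$
The operator $T_\lambda$ is a self-adjoint contraction of $L^2(Z)$ and maps $L^1(Z)$ continuously into $\mathcal H$.

### 2.3 Asymptotic properties

**Definition 2.1.** A sequence $(\lambda_n)\subset(0,1]$ is *admissible* if $\lambda_n\to0$ and $\lambda_n^2\min(n,n_u)\to\infty$.

The parameter in Theorem 2.4 of Germain (2026) is admissible for every value of the smoothness index $r>0$, provided $n_u\to\infty$. We first record that the stochastic error is harmless (see Appendix B for the proofs).

**Lemma 2.2.** *Let (B1) and (B2) hold and let $(\lambda_n)$ be admissible. For every conditional density $f_*$,*
$$
\sup_{\lambda_n\le\lambda\le1}\|\hat f_\lambda-T_\lambda f_*\|_2\to0\quad\text{in probability}.
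$$

Consistency is therefore decided by the behaviour of $T_\lambda$ on $L^1(Z)$. Our main inequality is the following.

**Theorem 2.3.** *Let (B1) and (B2) hold. There is a constant $C$ such that, for all $\lambda\in(0,1]$ and $f\in L^1(Z)$,*
$$
\|T_\lambda f\|_1\le C\Big(1+\mathbb E\big[|f(Z)|\log^m(e+|f(Z)|)\big]\Big).
$$
*If the right-hand side is finite, then $\|T_\lambda f-f\|_1\to0$ as $\lambda\to0$.*

**Remark 2.4.** The kernel has $m+1$ factors. Treating them one at a time as singular integrals would suggest the exponent $m+1$, so the theorem saves one logarithm. It also gives more than a bound of order $\log^m(1/\lambda)$ on the Lebesgue constant, because it replaces $1/\lambda$ by the height of $f$, which may be far smaller.

## 3 Conditional density estimation

Let $\iota=\log_+f_*(X,Y)$. The condition of Theorem 2.3 holds for $f_*$ exactly when $\mathbb E[\iota^m]<\infty$, whereas square-integrability amounts to $\mathbb E[e^\iota]<\infty$. For $m=1$, our condition says that the conditional entropy $-\mathbb E[\log q_{Y|X}(Y)]$ is finite.

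**Theorem 3.1.** *Let (B1) and (B2) hold and assume that $\mathbb E[\iota^m]<\infty$. Let $(\lambda_n)$ be admissible, and let $\hat\lambda\in[\lambda_n,1]$ be any parameter, possibly data-driven, that tends to $0$ in probability. Then $\|\hat f_{\hat\lambda}-f_*\|_1$ and $\|\tilde f_{\hat\lambda}-f_*\|_1$ tend to $0$ in probability.*

### 3.1 A heaping model

We show sharpness with a model in which the response is occasionally very close to a function of the rounded covariates. Let $N$ be a large power of two and set $M=\lceil\exp(N/(16s_0d))\rceil$. Split $\mathcal X$ into cubes $Q_1,\dots,Q_{M^d}$ of side $1/M$, and define
$$
y_{N,p}=\frac1N\Big(1+\frac p{M^d+1}\Big),\qquad
v_N(x,y)=e^{2N}\,\mathbf 1\big\{|y-y_{N,p}|\le e^{-2N}/2\big\}\quad\text{for }x\in Q_p.
$$
Thus $v_N$ is a conditional density. It is supported on $M^d$ boxes, which we call the *spikes* of level $N$, and these lie in the strip $1/N<y<2/N$. Let $V_N$ be the set of points within distance $2e^{-N/(4s_0)}$ of some $y_{N,p}$. Its Lebesgue measure tends to $0$ as $N\to\infty$.

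Given a set $\mathcal N$ of powers of two and weights $w_N>0$ with sum at most one, we consider
$$
f_*=1-\sum_{N\in\mathcal N}w_N+\sum_{N\in\mathcal N}w_Nv_N. \tag{2}
$$

**Lemma 3.2.** *Let (B1) and (B2) hold. There exist $c_0,N_0>0$ such that, if $\min\mathcal N\ge N_0$, the density (2) satisfies*
$$
\big\|(T_\lambda f_*)_+\mathbf 1_{\mathcal X\times V_N}\big\|_1\ge c_0w_NN^m-2
$$
*for all $N\in\mathcal N$ and all $\lambda\in[e^{-2N},e^{-N}]$.*

The mechanism is overcounting. Around each spike, the filter resolves boxes of about $N^m$ different shapes but not their intersections, so it reproduces the mass of the spike once for each shape.

**Theorem 3.3.** *Fix any kernel and any law of $X$ satisfying (B1) and (B2).*

*(i) Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\psi(t)=o(t^m)$ as $t\to\infty$, and let $(\lambda_n)$ be admissible. There exist a conditional density with $\mathbb E[\psi(\iota)]<\infty$ and a constant $c>0$ such that, along a subsequence,*
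$$
\|\hat f_{\lambda_n}-f_*\|_1\to\infty\ \text{ in probability}\qquad\text{and}\qquad\mathbb P\big[\|\tilde f_{\lambda_n}-f_*\|_1\ge c\big]\to1.
$$

*(ii) Let $0<\alpha<m$. There exist a conditional density with $\mathbb E[\iota^\alpha]<\infty$ and a constant $c>0$ such that, for every admissible $(\lambda_n)$,*
$$
\mathbb P\Big[\inf_{\lambda_n\le\lambda\le1}\|\tilde f_\lambda-f_*\|_1\ge c\Big]\to1.
$$
*Moreover, $\|\hat f_{\hat\lambda}-f_*\|_1\to\infty$ in probability for every $\hat\lambda$ as in Theorem 3.1.*

Part (i) shows that the moment condition of Theorem 3.1 is sharp. Part (ii) covers selection of $\lambda\in[\lambda_n,1]$ on a validation sample, and even selection by an oracle who knows $f_*$.

### 3.2 Other kernel estimators

NW is the ratio of a kernel density estimator $\hat q$ of the joint density $q_{(X,Y)}$ to the marginal of $\hat q$. Hence $\|\hat f_{\rm NW}-f_*\|_1\le2\int|\hat q-q_{(X,Y)}|$. The right-hand side tends to $0$ almost surely for every joint density if the bandwidth satisfies $h\to0$ and $nh^{d+1}\to\infty$ (Devroye, 1983). NW is thus consistent in the examples of Theorem 3.3.

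Germain (2026) also mentions inverting the factors of $\mathcal L$ separately, and sets this aside because of the additional tuning. Let $\hat{\mathcal L}_i$ be the sample version of $\mathcal L_i$ and define $\check f_\lambda=\big[\bigotimes_{i=0}^m(\hat{\mathcal L}_i+\lambda)^{-1}\big]\hat b$.

**Proposition 3.4.** *Let (B1) and (B2) hold. If $\lambda_n\to0$ and $\lambda_n^{2m+4}\min(n,n_u)\to\infty$, then $\|\check f_{\lambda_n}-f_*\|_1\to0$ in probability for every conditional density $f_*$.*

This estimator uses the same kernel and the same $\hat b$ as GRS. The failure in Theorem 3.3 is therefore caused by applying one filter to the product of the eigenvalues.

## 4 Conclusion

With a product of two Sobolev kernels, finite conditional entropy is the sharp integrability condition for consistency of GRS in total variation. Each further factor in the kernel costs one more moment of the log-density. Our results concern fixed kernels of finite smoothness, constant step sizes and admissible parameters. They do not cover the Gaussian kernels with tuned bandwidths or the exact line search used in the experiments of Germain (2026), for which the same question can be asked.

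## References

Bauer, F., Pereverzev, S., and Rosasco, L. On regularization algorithms in learning theory. *J. Complexity*, 23:52–72, 2007.

Brossard, J. Comparaison des "normes" $L_p$ du processus croissant et de la variable maximale pour les martingales régulières à deux indices. Théorème local correspondant. *Ann. Probab.*, 8:1183–1188, 1980.

Combes, J.-M. and Thomas, L. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34:251–270, 1973.

Davies, E. B. Uniformly elliptic operators with measurable coefficients. *J. Funct. Anal.*, 132:141–169, 1995.

Della Vecchia, A., Filipović, D., and Schneider, P. Kernel density machines. arXiv:2504.21419, 2025.

Devroye, L. The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.*, 11:896–904, 1983.

Dũng, D., Temlyakov, V., and Ullrich, T. *Hyperbolic Cross Approximation*. Birkhäuser, 2018.

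Garsia, A. M. *Martingale Inequalities*. Benjamin, 1973.

Germain, G. The general regularisation scheme applied to conditional density estimation. arXiv:2605.09717, 2026.

Goginava, U. and Gogoladze, L. Convergence in norm of logarithmic means of multiple Fourier series. *Math. Inequal. Appl.*, 18:859–867, 2015.

Györfi, L. and Kohler, M. Nonparametric estimation of conditional distributions. *IEEE Trans. Inform. Theory*, 53:1872–1879, 2007.

Kanamori, T., Suzuki, T., and Sugiyama, M. Statistical analysis of kernel-based least-squares density-ratio estimation. *Mach. Learn.*, 86:335–367, 2012.

Latała, R. and Oleszkiewicz, K. Between Sobolev and Poincaré. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1745, 2000.

Martikainen, H. The Zygmund conjecture and the geometry of multiparameter maximal operators. arXiv:2609.23895, 2026.

Que, Q. and Belkin, M. Inverse density as an inverse problem: the Fredholm equation approach. In *Advances in Neural Information Processing Systems*, 2013.

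Rey, G. An antichain approach to a conjecture of Zygmund. arXiv:2607.25957, 2026.

Yano, S. Notes on Fourier analysis (XXIX): an extrapolation theorem. *J. Math. Soc. Japan*, 3:296–305, 1951.

## A Supplementary material

Assumptions (B1) and (B2) are in force throughout. Unless stated otherwise, the constants $c,C>0$ depend only on the kernels, the law of $X$ and $\delta$. We write $\mathbb N=\{0,1,\dots\}$ and
$$
[t]=\max(|t|,1/|t|),\qquad\beta=\frac1{16\max_is_i}.
$$
Note that $[tt']\le[t][t']$.

Both filters are holomorphic near $\Sigma=\{re^{\mathrm i\theta}:0\le r\le3/2,\ |\theta|\le\pi/6\}$, and on $\Sigma$ they satisfy
$$
|\phi_\lambda(\zeta)|\le C\min(1,|\zeta|/\lambda),\qquad|1-\phi_\lambda(\zeta)|\le C\min(1,\lambda/|\zeta|). \tag{3}
$$
For the Landweber filter, this follows from $|1-\delta\zeta|^2\le1-\delta|\zeta|/5$ on $\Sigma$.

Let $\mathbb S=\{re^{\mathrm i\theta}:0\le r\le(3/2)^{1/(m+1)},\ |\theta|\le\pi/(6m+6)\}$, so that products of $m+1$ elements of $\mathbb S$ lie in $\Sigma$. Let $\Gamma$ be the positively oriented boundary of $\mathbb S$, with the origin removed. Then
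$$
|z-\sigma|\ge c(|z|+\sigma)\qquad\text{for }z\in\Gamma\cup[-1,0),\ \sigma\in[0,1]. \tag{4}
$$

### A.1 Estimates for one factor

In this subsection we fix a factor and drop its index. Thus $k,\mathcal H,\mathcal L,d,s$ refer to that factor, and $P$ is the law of the corresponding variable.

Since $\mathcal H$ is dense in $L^2(P)$, the operator $\mathcal L$ has an orthonormal eigenbasis $(e_r)$ with eigenvalues $\sigma_r\in(0,1]$. By Mercer's theorem, $\|u\|_{\mathcal H}^2=\sum_r|\langle u,e_r\rangle|^2/\sigma_r$.

For $0<h\le2$, let $\|u\|_{(h)}^2=\|u\|_2^2+h^{2s}\|u\|_{\mathcal H}^2$. By the interpolation inequality for intermediate derivatives, this is comparable to $\sum_{|\alpha|\le s}h^{2|\alpha|}\|\partial^\alpha u\|_2^2$, uniformly in $h$. As $s-d/2\ge1/2$, the Sobolev embedding on cubes of side comparable to $h$ gives
$$
|u(x)|\le Ch^{-d/2}\|u\|_{(h)},\qquad|u(x)-u(\bar x)|\le Ch^{-d/2}\Big(\frac{|x-\bar x|}h\Big)^{1/2}\|u\|_{(h)}. \tag{5}
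$$

**Lemma A.1.** *Let $z\in\Gamma\cup[-1,0)$ and $h=|z|^{1/(2s)}$. The kernel of $G_z=\mathcal L(z-\mathcal L)^{-1}$ with respect to $P$ satisfies*
$$
|G_z(x,x')|\le Ch^{-d}e^{-c|x-x'|/h},\qquad|G_z(x,x')-G_z(\bar x,x')|\le Ch^{-d}\Big(\frac{|x-\bar x|}h\Big)^{1/2}.
$$

*Proof.* We use exponential weights, as in Combes and Thomas (1973) and Davies (1995). The form $\mathfrak b(u,v)=z\langle u,v\rangle_{\mathcal H}-\int u\bar v\,dP$ is diagonal in the eigenbasis, so (4) gives
$$
\sup_{\|v\|_{(h)}=1}|\mathfrak b(u,v)|\ge c\|u\|_{(h)}\qquad\text{for all }u\in\mathcal H.
$$
The function $u=G_z(\cdot,x')=(z-\mathcal L)^{-1}k(\cdot,x')$ satisfies $\mathfrak b(u,v)=\overline{v(x')}$.

For a unit vector $\theta$ and $\eta\in[0,1]$, let $w(x)=\exp(\eta\,\theta\cdot(x-x')/h)$ and $u_1=wu$. Then $\mathfrak b(w^{-1}u_1,wv)=\overline{v(x')}$. The conjugation by $w$ replaces $\partial$ by $\partial\mp\eta\theta/h$ and leaves the terms of order zero unchanged. Hence
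$$
|\mathfrak b(w^{-1}u_1,wv)-\mathfrak b(u_1,v)|\le C\eta\|u_1\|_{(h)}\|v\|_{(h)}.
$$
If $\eta$ is below a small constant, the two displays and (5) give $\|u_1\|_{(h)}\le Ch^{-d/2}$, and then $|u_1(x)|\le Ch^{-d}$. Taking $\theta$ in the direction of $x-x'$ proves the first bound. Taking $\eta=0$ and using the second part of (5) proves the other. ∎

Let $E_j$ be the conditional expectation under $P$ given the dyadic cubes of side $2^{-j}$. Set $\Delta_0=E_0$ and $\Delta_j=E_j-E_{j-1}$ for $j\ge1$. Let $\mu_j=2^{-2sj}$, and let $\Pi_l$ be the spectral projection of $\mathcal L$ for the interval $(\mu_{l+1},\mu_l]$. Then $\sum_{l\ge0}\Pi_l=I$ and
$$
\|\Pi_lu\|_{(2^{-l})}\le C\|\Pi_lu\|_2,\qquad\|\Pi_lu\|_2\le2^{-ls}\|u\|_{\mathcal H}. \tag{6}
$$

**Lemma A.2.** *For all $j,l\in\mathbb N$, we have $\|\Delta_j\Pi_l\|_{2\to2}\le C2^{-|j-l|/4}$.*

*Proof.* If $j>l$, the Poincaré inequality and (6) give $\|\Delta_j\Pi_lu\|_2\le C2^{-j}\|\nabla\Pi_lu\|_2\le C2^{l-j}\|u\|_2$.

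Let $j\le l$ and $\epsilon=2^{(j-l)/2}$, and let $v$ be constant on the dyadic cubes of side $2^{-j}$. Cutting $v$ off smoothly within distance $\epsilon2^{-j-2}$ of the boundary of each cube yields $\tilde v$ with
$$
\|v-\tilde v\|_2\le C\epsilon^{1/2}\|v\|_2,\qquad\|\tilde v\|_{\mathcal H}\le C(2^j/\epsilon)^s\|v\|_2.
$$
By (6), $\|\Pi_lv\|_2\le C(\epsilon^{1/2}+\epsilon^s)\|v\|_2$. The claim follows by taking adjoints. ∎

The next lemma replaces $\mathcal L$, on the $j$-th martingale difference, by a scalar close to $\mu_j$. It is stated for Hilbert-valued functions so that it can be iterated.

**Lemma A.3.** *There exist measures $\pi_j$ on $\mathbb S\setminus\{0\}$ and operators $S_{j,z}$, which are functions of $\mathcal L$, with the following properties.*

*(a) $\int[z/\mu_j]^{\beta/2}\pi_j(dz)\le C$ and $\|S_{j,z}\Delta_j\|_{2\to2}\le C$.*

*(b) If $\chi$ is holomorphic near $\mathbb S$ and $\chi(0)=0$, then $\chi(\mathcal L)=\int\chi(z)S_{j,z}\,\pi_j(dz)$ for every $j$.*

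*(c) Let $u_{j,z}$, $0\le j\le J$, take values in a separable Hilbert space, be square-integrable for $P\otimes\pi_j$, and satisfy $\Delta_ju_{j,z}=u_{j,z}$. Then*
$$
\int\Big|\sum_j\int S_{j,z}u_{j,z}\,\pi_j(dz)\Big|\,dP\le C\int\Big(\sum_j\int|u_{j,z}|^2\pi_j(dz)\Big)^{1/2}dP.
$$

*Proof.* For $z\in\Gamma$, set
$$
R_{j,z}=z(z-\mathcal L)^{-1}-\frac z{z-\mu_j}=G_z-\frac{\mu_j}{z-\mu_j}.
$$
Cauchy's formula gives
$$
\chi(\mathcal L)=\chi(\mu_j)+\frac1{2\pi\mathrm i}\int_\Gamma\chi(z)R_{j,z}\frac{dz}z.
$$
Let $\pi_j$ be the sum of a unit mass at $\mu_j$ and the measure $[z/\mu_j]^{-\beta}|dz|/|z|$ on $\Gamma$. Let $S_{j,\mu_j}=I$, and define $S_{j,z}$ on $\Gamma$ by $S_{j,z}\pi_j(dz)=R_{j,z}\,dz/(2\pi\mathrm iz)$. Thus $S_{j,z}$ equals $[z/\mu_j]^\beta R_{j,z}$ times a scalar of modulus $1/(2\pi)$. This proves (b) and the first part of (a).

By (4), the modulus of the eigenvalue of $R_{j,z}$ corresponding to $\sigma$ is at most
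$$
\frac{C|z|(\sigma+\mu_j)}{(|z|+\sigma)(|z|+\mu_j)}\le C\min\Big(1,\frac{[\sigma/\mu_j]}{[z/\mu_j]}\Big)\le C\Big(\frac{[\sigma/\mu_j]}{[z/\mu_j]}\Big)^\beta.
$$
Hence $\|S_{j,z}\Pi_l\|_{2\to2}\le C2^{|j-l|/8}$, and Lemma A.2 gives
$$
\|\Delta_jS_{j,z}g\|_2\le C\sum_l2^{-|j-l|/8}\|\Pi_lg\|_2.
$$
The operators $\Delta_j$ and $S_{j,z}$ are symmetric for the bilinear pairing, so this completes (a). It also shows that the functions $b_j(g)=(\int|\Delta_jS_{j,z}g|^2\pi_j(dz))^{1/2}$ satisfy
$$
\sum_j\|b_j(g)\|_2^2\le C\|g\|_2^2. \tag{7}
$$
This extends to $\ell^2$-valued $g$ coordinate by coordinate.

We claim that, if $|g|\le1$, then
$$
E_a\sum_{j\ge a}b_j(g)^2\le C\qquad\text{for all }a\in\mathbb N. \tag{8}
$$
Fix a dyadic cube $Q$ of side $2^{-a}$, and let $5Q$ be the concentric cube with five times its side. The contribution of $g\mathbf 1_{5Q}$ is controlled by (7) and (B1). We may therefore assume that $g$ vanishes on $5Q$ and that $a\ge1$. On the parent of $Q$, we then have $g=0$ and $R_{j,z}g=G_zg$.

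Let $x,\bar x$ lie in this parent and let $x'\notin5Q$. The distances $|x-x'|$ and $|\bar x-x'|$ are comparable and at least $2^{-a}$. The geometric mean of the bounds of Lemma A.1 gives
$$
|G_z(x,x')-G_z(\bar x,x')|\le C(|x-\bar x|/h)^{1/4}h^{-d}e^{-c|x-x'|/h}.
$$
With $t=2^{-a}/h$, it follows that $|\Delta_jG_zg|\le C2^{-(j-a)/4}t^{1/4}e^{-ct}$ on $Q$ for $j\ge a$. Since $[z/\mu_j]^\beta\le2^{(j-a)/8}[t]^{1/8}$, we obtain $b_j(g)\le C2^{-(j-a)/8}$ on $Q$. This proves (8).

We deduce (c) by Garsia's (1973) proof of Fefferman's inequality. Set $a_j^2=\int|u_{j,z}|^2\pi_j(dz)$, $A_j^2=\sum_{l\le j}a_l^2$ and $A_{-1}=0$. Note that $E_jA_j=A_j$. By duality, the left-hand side of (c) is at most the supremum over $|g|\le1$ of
$$
\int\sum_ja_jb_j(g)\,dP\le\Big(\int\sum_j\frac{a_j^2}{A_j}\,dP\Big)^{1/2}\Big(\int\sum_jA_jb_j(g)^2\,dP\Big)^{1/2},
$$
where $0/0=0$. The first integral on the right is at most $2\int A_J\,dP$, because $a_j^2\le2A_j(A_j-A_{j-1})$. The second equals
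$$
\sum_l\int(A_l-A_{l-1})\,E_l\sum_{l\le j\le J}b_j(g)^2\,dP,
$$
which is at most $C\int A_J\,dP$ by (8). ∎

### A.2 Estimates for the product

In the response variable, let $E^{0,\omega}_l$ be the conditional expectation for the dyadic intervals of length $2^{-l}$ shifted by $\omega$ modulo $1$. Let $\mathsf A_l=\int_0^1E_l^{0,\omega}d\omega$. This operator is positive and preserves integrals. Its kernel is $1$ for $l=0$ and $2^l(1-2^l|y-y'|_{\mathbb T})_+$ for $l\ge1$, where $|\cdot|_{\mathbb T}$ is the distance modulo $1$.

**Lemma A.4.** *Let $\zeta$ be a product of $m$ nonzero elements of $\mathbb S$, and let $\ell(\zeta)=\frac1{2s_0}\max(0,\log_2(|\zeta|/\lambda))$. Then*
$$
|\phi_\lambda(\zeta\mathcal L_0)u|\le C\min(1,|\zeta|/\lambda)\sum_{l\ge0}2^{-|l-\ell(\zeta)|}\mathsf A_l|u|.
$$

*Proof.* Let $\tau=\lambda/|\zeta|$. If $\tau\ge1$, take $\chi(z)=\phi_\lambda(\zeta z)$, so that $|\chi(z)|\le C|z|/\tau$ on $\Gamma$. If $\tau<1$, take $\chi(z)=\phi_\lambda(\zeta z)-z/(z+\tau)$. Then $|\chi(z)|\le C/[z/\tau]$ on $\Gamma$ by (3), and $\phi_\lambda(\zeta\mathcal L_0)=\chi(\mathcal L_0)-G_{-\tau}$. In both cases $\chi(0)=0$, so
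$$
\chi(\mathcal L_0)=\frac1{2\pi\mathrm i}\int_\Gamma\chi(z)G_z\frac{dz}z. \tag{9}
$$
Write $|z|=2^{-2s_0a}$ with $a\ge-1$ real. The kernel of $\mathsf A_l$ is at least $2^{l-1}$ when $|y-y'|\le2^{-l-1}$ or $l=0$. Lemma A.1 therefore gives
$$
|G_zu|\le C\sum_{l\ge0}2^{-2|a-l|}\mathsf A_l|u|,
$$
and this also applies to $z=-\tau$ when $\tau<1$. On $\Gamma$, we have $|\chi(z)|\le C\min(1,1/\tau)2^{-2|a-\ell(\zeta)|}$. Integrating in $a$ proves the claim. ∎

Applying formula (9) in each covariate block gives
$$
T_\lambda=\frac1{(2\pi\mathrm i)^m}\int_{\Gamma^m}G^1_{z_1}\cdots G^m_{z_m}\,\phi_\lambda(z_1\cdots z_m\mathcal L_0)\prod_i\frac{dz_i}{z_i},
$$
where a superscript indicates the block on which an operator acts. We have $\sup_x\int|G_z^i(x,x')|P_i(dx')\le C$ by Lemma A.1, where $P_i$ is the law of $X^i$. Moreover,
$$
\int_{\Gamma^m}\min\Big(1,\frac{|z_1\cdots z_m|}\lambda\Big)\prod_i\frac{|dz_i|}{|z_i|}\le C\log^m(e/\lambda).
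$$
Lemma A.4 thus has two consequences. First, with $\|f\|_{\infty,1}=\operatorname{ess\,sup}_x\int|f(x,y)|dy$,
$$
\|T_\lambda f\|_{\infty,1}\le C\log^m(e/\lambda)\|f\|_{\infty,1}. \tag{10}
$$
This holds for bounded $f$, and for general $f$ by truncation. Second, the kernel of $\mathsf A_l$ is at most $1/|y-y'|_{\mathbb T}$. So if $|g|\le\mathbf 1_{\mathcal X\times V}$ with $V\subset[0,1/2]$, then
$$
|T_\lambda g(x,y)|\le C\log^m(e/\lambda)\frac{|V|}{\operatorname{dist}(y,V)}\qquad\text{for }y\in[0,1/2]. \tag{11}
$$

Fix a smooth nonincreasing function $\varphi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. A *bump with parameter* $\tau\in(0,1]$ in the $i$-th factor is a function $\varphi(|\cdot-x_0|/h)$ with radius $h=\tau^{1/(2s_i)}$.

**Lemma A.5.** *Let $\Phi$ be a tensor product of bumps with parameters $\tau_0,\dots,\tau_m$, and let $\tau=\prod_i\tau_i$. Then*
$$
\big\|T_\lambda\Phi-\mathbf 1\{\tau\ge\lambda\}\Phi\big\|_\infty\le C[\tau/\lambda]^{-\beta}.
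$$

*Proof.* Consider one bump $u$, with parameter $\tau_i$ and radius $h$, in the notation of Section A.1. It satisfies $\|u\|_1\le Ch^d$ and $\|u\|_{\mathcal H}\le Ch^{d/2-s}$. By (5) and (6), the eigenfunctions in the range of $\Pi_l$ satisfy $\sum e_r(x)^2\le C2^{ld}$. Hence
$$
\|\Pi_lu\|_2\le C\min(2^{ld/2}h^d,\ 2^{-ls}h^{d/2-s}).
$$
By the Cauchy–Schwarz inequality, the sum of $|\langle u,e_r\rangle e_r(x)|$ over these eigenfunctions is at most $C[2^lh]^{-1/2}$. Their eigenvalues satisfy $[\sigma_r/\tau_i]^\beta\le C[2^lh]^{1/8}$. Summing over $l$ gives
$$
\sum_r[\sigma_r/\tau_i]^\beta\,|\langle u,e_r\rangle e_r(x)|\le C.
$$
For a product $\sigma=\prod_i\sigma^i$ of eigenvalues of the factors, (3) gives
$$
|\phi_\lambda(\sigma)-\mathbf 1\{\tau\ge\lambda\}|\le C[\tau/\lambda]^{-\beta}\prod_i[\sigma^i/\tau_i]^\beta.
$$
Expanding $\Phi$ in the product eigenbasis and combining the last two displays concludes the proof. ∎

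### A.3 Martingale inequalities

We use the dyadic filtration in each covariate block and any fixed shift of it in the response. By (B1), each of these satisfies $E_jw\le CE_{j-1}w$ for $w\ge0$. For a multi-index $j$, the symbols $E_j$ and $\Delta_j$ denote products of the one-variable operators, and $j^-$ has coordinates $\max(j_i-1,0)$. Integrals are taken with respect to the law of $Z$.

**Lemma A.6.** *Let $1\le f\le e^N$ with $N\ge2$, and let $j\in\mathbb N^m$ index any $m$ of the $m+1$ filtrations. Then*
$$
\sum_j\int\frac{(\Delta_jf)^2}{E_{j^-}f}\le CN^m\|f\|_1.
$$

*Proof.* Let $q=1-1/N$ and $\Psi(u,w)=u^2w^{-q}$. The convexity of $\Psi$ is familiar from the tensorisation of entropy-type inequalities (Latała and Oleszkiewicz, 2000), and we need it in quantitative form. The second derivative of $\Psi$ in the direction $(\dot u,\dot w)$ is
$$
w^{-q}\Big(2\dot u^2-4q\,\dot u\,\frac{u\dot w}w+q(q+1)\frac{u^2\dot w^2}{w^2}\Big)\ge\frac{2(1-q)}{1+q}\dot u^2w^{-q}\ge\frac{\Psi(\dot u,w)}N.
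$$
Take one filtration and bounded functions $u$ and $w\ge1$. Apply Taylor's formula between $(E_{j-1}u,E_{j-1}w)$ and $(E_ju,E_jw)$. The linear term has integral zero, and the second coordinate stays below $CE_{j-1}w$ along the segment. Therefore
$$
\int\Psi(\Delta_ju,E_{j-1}w)\le CN\int\big[\Psi(E_ju,E_jw)-\Psi(E_{j-1}u,E_{j-1}w)\big].
$$
Jensen's inequality gives $\int\Psi(E_ju,E_jw)\le\int\Psi(u,w)$ for all $j\ge0$. Summing, we obtain
$$
\sum_{j\ge0}\int\Psi(\Delta_ju,E_{j^-}w)\le CN\int\Psi(u,w).
$$
We apply this to the $m$ filtrations in turn, starting from $u=w=f$. The result follows because $\Psi(f,f)=f^{1+1/N}\le ef$ and $w^{-1}\le w^{-q}$ for $w\ge1$. ∎

The next lemma is a form of the maximal inequality of Rey (2026) and Martikainen (2026), and the latter also argues through a martingale projection. We include a proof for our measures and filtrations. For a finite, downward closed set $\mathcal G\subset\mathbb N^{m+1}$, let $\partial\mathcal G=\{\nu\in\mathcal G:\nu+(1,\dots,1)\notin\mathcal G\}$.

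**Lemma A.7.** *Let $1\le f\le e^N$ with $N\ge2$, and let $W=\max_{\nu\in\partial\mathcal G}E_\nu f$. Then $\|W\|_1\le CN^m\|f\|_1$, uniformly in $\mathcal G$.*

*Proof.* Let $F=\sum_{\nu\in\mathcal G}\Delta_\nu f$. For $\nu\in\partial\mathcal G$, we have $E_\nu F=E_\nu f$ and $\prod_{i=0}^m(I-E^i_{\nu_i})F=0$. Expanding the product writes $E_\nu f$ as a signed sum of conditional expectations of $F$, each of which omits at least one variable. Hence
$$
W\le2^{m+1}\max_iF_i^*,\qquad F_i^*=\sup_j|E_jF|,
$$
where $j\in\mathbb N^m$ indexes the filtrations other than the $i$-th.

Fix $i$. For $j$ in the projection of $\mathcal G$, let $l(j)$ be the largest value of the $i$-th coordinate with $(j,l(j))\in\mathcal G$. Set
$$
d_j=\Delta_jE^i_{l(j)}f,\qquad w_j=E_{j^-}E^i_{l(j)}f,\qquad\mathfrak s^2=\sum_jE_{j^-}(d_j^2).
$$
Then $F=\sum_jd_j$. Also $w_j\le W$, because $(j^-,l(j))\in\partial\mathcal G$.

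We recall the argument of Brossard (1980) showing that $\|F_i^*\|_1\le C\|\mathfrak s\|_1$. For $t>0$, let $\Omega=\{\mathfrak s>t\}$ and $F'=\sum_jd_j\mathbf 1\{E_{j^-}\mathbf 1_\Omega\le1/2\}$. The $j$-th term lies in the range of $\Delta_j$, so
$$
\|F'\|_2^2\le2\sum_j\int E_{j^-}(d_j^2)\,E_{j^-}\mathbf 1_{\Omega^c}=2\int_{\Omega^c}\mathfrak s^2.
$$
Outside $\{\sup_jE_j\mathbf 1_\Omega>1/2\}$, we have $E_jF=E_jF'$ for all $j$. Doob's $L^2$ inequality, applied in each variable to $\mathbf 1_\Omega$ and to $F'$, gives
$$
\mathbb P[F_i^*>t]\le C\,\mathbb P[\mathfrak s>t]+Ct^{-2}\int_{\{\mathfrak s\le t\}}\mathfrak s^2.
$$
Integrating in $t$ yields $\|F_i^*\|_1\le C\|\mathfrak s\|_1$.

Finally, $\mathfrak s^2\le W\sum_jE_{j^-}(d_j^2)/w_j$. The Cauchy–Schwarz inequality, its conditional version for $E^i_{l(j)}$, and Lemma A.6 give
$$
\|\mathfrak s\|_1^2\le\|W\|_1\sum_j\int\frac{d_j^2}{w_j}\le\|W\|_1\sum_j\int\frac{(\Delta_jf)^2}{E_{j^-}f}\le CN^m\|W\|_1\|f\|_1.
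$$
Thus $\|W\|_1^2\le CN^m\|W\|_1\|f\|_1$, and $\|W\|_1$ is finite. ∎

## B Proofs

**Proof of Lemma 2.2.** Let $\bar n=\min(n,n_u)$. Two terms of the double sum defining $\hat{\mathcal L}$ are independent unless they share an index, which happens for a fraction at most $2/\bar n$ of the pairs. Hence, for every fixed $v\in\mathcal H$,
$$
\mathbb E\|\hat{\mathcal L}-\mathcal L\|_{\rm HS}^2\le\frac2{\bar n},\qquad\mathbb E\|(\hat{\mathcal L}-\mathcal L)v\|_{\mathcal H}^2\le\frac{2\|v\|_2^2}{\bar n},\qquad\mathbb E\|\hat b-b\|_{\mathcal H}^2\le\frac1n. \tag{12}
$$
The event $\|\hat{\mathcal L}-\mathcal L\|\le\lambda_n$ has probability tending to one. On this event,
$$
\|v\|_2=\|\mathcal L^{1/2}v\|_{\mathcal H}\le\|(\hat{\mathcal L}+\lambda)^{1/2}v\|_{\mathcal H}\qquad\text{for all }v\in\mathcal H,\ \lambda\ge\lambda_n.
$$

Let $\xi(v)=\hat b-b-(\hat{\mathcal L}-\mathcal L)v$. Let $\Xi$ be the supremum of $\|\xi(v)\|_{\mathcal H}$ over $v=0$ and $v=T_\lambda f_*$ with $\lambda\in[\lambda_n,1]$. For the Tikhonov method,
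$$
\hat f_\lambda-T_\lambda f_*=(\hat{\mathcal L}+\lambda)^{-1}\xi(T_\lambda f_*).
$$
For the Landweber method, with population iterates $f^{(j)}$ and $t=\lfloor1/\lambda\rfloor$,
$$
\hat f_\lambda-T_\lambda f_*=\delta\sum_{j<t}(I-\delta\hat{\mathcal L})^j\,\xi(f^{(t-1-j)}),
$$
and $\|(\hat{\mathcal L}+\lambda)^{1/2}(I-\delta\hat{\mathcal L})^j\|\le C(j+1)^{-1/2}$ for $j<t$. In both cases, $\|\hat f_\lambda-T_\lambda f_*\|_2\le C\lambda_n^{-1/2}\Xi$ on the above event.

Since $\|b\|_{\mathcal H}\le1$, the Tikhonov path satisfies $\|T_1f_*\|_2\le1$ and $\|\partial_\lambda T_\lambda f_*\|_2\le\lambda^{-3/2}$. The Landweber path satisfies $\|f^{(j+1)}-f^{(j)}\|_2\le C(j+1)^{-1/2}$. Each path thus has length at most $C\lambda_n^{-1/2}$ in $L^2(Z)$. Applying (12) to its increments gives $\mathbb E\,\Xi\le C(\bar n\lambda_n)^{-1/2}$. The supremum in the lemma is therefore $O_{\mathbb P}(\lambda_n^{-1}\bar n^{-1/2})$. ∎

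**Proof of Theorem 2.3.** We first show that
$$
\|T_\lambda f\|_1\le CN^m\|f\|_1\qquad\text{whenever }1\le f\le e^N\text{ and }N\ge2. \tag{13}
$$
Here $j\in\mathbb N^m$ indexes the covariate blocks. By martingale convergence, we may assume that $f=\sum_{j\in\{0,\dots,J\}^m}\Delta_jf$ for some $J$. Let $\pi_j=\bigotimes_i\pi^i_{j_i}$ and $\zeta=z_1\cdots z_m$. Lemma A.3(b), applied in each block, gives
$$
T_\lambda f=\sum_j\int S^1_{j_1,z_1}\cdots S^m_{j_m,z_m}\,\phi_\lambda(\zeta\mathcal L_0)\Delta_jf\ \pi_j(dz).
$$
The integrals converge in $L^2(Z)$ by Lemma A.3(a). We apply Lemma A.3(c) in $x^1$ with the other variables fixed. We then apply it in $x^2$ with the Hilbert space $\bigoplus_{j_1}L^2(\pi^1_{j_1})$, and so on. This yields
$$
\|T_\lambda f\|_1\le C\Big\|\Big(\sum_j\int|\phi_\lambda(\zeta\mathcal L_0)\Delta_jf|^2\,\pi_j(dz)\Big)^{1/2}\Big\|_1. \tag{14}
$$

Let $D_j=(\Delta_jf)^2/E_{j^-}f$. By Lemma A.4 and two applications of the Cauchy–Schwarz inequality,
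$$
|\phi_\lambda(\zeta\mathcal L_0)\Delta_jf|^2\le C\sum_{l\ge0}2^{-|l-\ell(\zeta)|}\,(\mathsf A_lE_{j^-}f)\,(\mathsf A_lD_j).
$$
Let $l_j=\lfloor\ell(\mu^1_{j_1}\cdots\mu^m_{j_m})\rfloor$, which is nonincreasing in each coordinate of $j$, and let $\gamma=\beta/2$. Since $2^{|\ell(\zeta)-l_j|}\le2\prod_i[z_i/\mu^i_{j_i}]$, Lemma A.3(a) gives
$$
\int2^{-|l-\ell(\zeta)|}\pi_j(dz)\le\int2^{-\gamma|l-\ell(\zeta)|}\pi_j(dz)\le C2^{-\gamma|l-l_j|}.
$$
We insert these bounds in (14), group the terms according to $r=l-l_j$, and apply the Cauchy–Schwarz inequality once more. We obtain
$$
\|T_\lambda f\|_1\le C\sum_{r\in\mathbb Z}2^{-\gamma|r|/2}\|W_r\|_1^{1/2}\Big(\sum_j\|D_j\|_1\Big)^{1/2},\qquad W_r=\max_j\mathsf A_{(l_j+r)_+}E_{j^-}f.
$$
The set $\mathcal G=\{(j,l):j\in\{0,\dots,J\}^m,\ 0\le l\le(l_j+r)_+\}$ is downward closed, and each $(j^-,(l_j+r)_+)$ belongs to $\partial\mathcal G$. Thus $W_r$ is at most the average over the shift $\omega$ of the maximal functions of Lemma A.7, and $\|W_r\|_1\le CN^m\|f\|_1$. Lemma A.6 gives the same bound for $\sum_j\|D_j\|_1$. This proves (13).

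We now extrapolate as in Yano (1951). It suffices to treat $f\ge0$. Let $f_0=f\mathbf 1\{f\le1\}$ and $f_r=f\mathbf 1\{e^{r-1}<f\le e^r\}$ for $r\ge1$. Applying (13) with $N=2r+2$ to $1+e^rf_r$ and to $1$ gives
$$
\|T_\lambda f_r\|_1\le C(r+1)^m\big(e^{-r}+\|f_r\|_1\big).
$$
Summing over $r$ proves the inequality of the theorem.

For the convergence, fix $A>0$ and let $f'=f\mathbf 1\{|f|>B\}$. Apply the inequality to $Af'$. By dominated convergence, $\sup_\lambda\|T_\lambda f'\|_1+\|f'\|_1\le3C/A$ once $B$ is large. The function $f-f'$ is bounded and $\mathcal L$ is injective on $L^2(Z)$, so $T_\lambda(f-f')\to f-f'$ in $L^2(Z)$. Hence $\limsup_{\lambda\to0}\|T_\lambda f-f\|_1\le3C/A$, and $A$ is arbitrary. ∎

**Proof of Theorem 3.1.** We have
$$
\|\hat f_{\hat\lambda}-f_*\|_1\le\sup_{\lambda_n\le\lambda\le1}\|\hat f_\lambda-T_\lambda f_*\|_2+\|T_{\hat\lambda}f_*-f_*\|_1.
$$
The two terms tend to $0$ in probability by Lemma 2.2 and Theorem 2.3. The claim for $\tilde f_{\hat\lambda}$ follows from (1). ∎

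**Proof of Lemma 3.2.** We test $T_\lambda f_*$ against a smooth version of Bohr's staircase of rectangles. Fix $B>1$ so large that $2^{m+1}CB^{-\beta/2}\le1/2$, where $C$ is the constant of Lemma A.5. Let $K$ be the largest integer with $B^{K+1}\le M$. All the estimates below hold once $N_0$ is large enough; in particular $K\ge cN$.

Fix $p$. For $0\le a\le K+1$ and $1\le i\le m$, let $\varphi^i_a$ be the bump with parameter $B^{-a}$, centred at the $i$-th block of the centre of $Q_p$. Its radius is at least $M^{-1/2}$. Let $\varphi^0_a$ be the bump with parameter $\lambda B^{K+1/2-a}$, centred at $y_{N,p}$. This parameter lies in $[e^{-4N},e^{-N/2}]$, so the radius lies in $[e^{-2N},e^{-N/(4s_0)}]$. All these bumps therefore equal $1$ on the $p$-th spike of level $N$. Define
$$
g_p=\sum_{\nu\in\mathbb N^{m+1},\ \nu_0+\dots+\nu_m=K}\ \bigotimes_{i=0}^m\big(\varphi^i_{\nu_i}-\varphi^i_{\nu_i+1}\big).
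$$
The terms are nonnegative, and their sum over all $\nu\in\{0,\dots,K\}^{m+1}$ telescopes. Hence $0\le g_p\le1$. Moreover, $g_p$ vanishes unless $|y-y_{N,p}|\le2e^{-N/(4s_0)}$.

Each term of $g_p$ is a signed sum of $2^{m+1}$ tensor products of bumps. The product $\bigotimes_i\varphi^i_{\nu_i}$ has a plus sign and $\tau=\lambda B^{1/2}$. All the others have $\tau\le\lambda B^{-1/2}$. By Lemma A.5 and the choice of $B$,
$$
T_\lambda g_p\ge\frac12\binom{K+m}m\ge c_0N^m\qquad\text{on the $p$-th spike of level }N.
$$

Every other spike, of any level, is at distance at least $c/(NM^d)$ in the variable $y$ from the support of $g_p$. Since $M^{2d}\le Ce^{N/(8s_0)}$, the bound (11) gives
$$
|T_\lambda g_p|\le CN^{m+1}M^de^{-N/(4s_0)}\le M^{-d}\qquad\text{on every other spike}.
$$

The functions $g_p$ have disjoint supports, so $g=\sum_pg_p$ satisfies $0\le g\le\mathbf 1_{\mathcal X\times V_N}$. We have shown that $\langle v_N,T_\lambda g\rangle\ge c_0N^m-1$ and that $\langle v_L,T_\lambda g\rangle\ge-1$ for $L\in\mathcal N\setminus\{N\}$. Also $\langle1,T_\lambda g\rangle\ge-\|g\|_2\ge-1$. Therefore
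$$
\big\|(T_\lambda f_*)_+\mathbf 1_{\mathcal X\times V_N}\big\|_1\ge\langle T_\lambda f_*,g\rangle=\langle f_*,T_\lambda g\rangle\ge c_0w_NN^m-2.\qquad∎
$$

**Proof of Theorem 3.3.** We use the density (2) with $\mathcal N$ infinite and $\min\mathcal N$ large, and we write $H_N=w_NN^m$. In both parts, the weights will satisfy $1\le H_N\to\infty$ and the following condition:

**(W)** For every $\epsilon>0$, there exists $A$ such that every large $N\in\mathcal N$ admits a threshold $N'$ with $\sum_{L<N'}H_L\le\epsilon H_N$ and $\sum_{L\ge N'}w_L\le Aw_N$, the sums being over $L\in\mathcal N$.

The supports of the $v_N$ are disjoint. We have $f_*\le e^{2N}$ on the support of $v_N$, and $(X,Y)$ falls there with probability at most $w_N+e^{-2N}\le2w_N$. Elsewhere $f_*\le1$. Hence, for every nondecreasing $\psi\ge0$,
$$
\mathbb E[\psi(\iota)]\le\psi(0)+2\sum_Nw_N\psi(2N). \tag{15}
$$

We claim that there exist $c,N_1>0$, depending on $f_*$, such that
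$$
\|\hat f_\lambda-f_*\|_1\ge c_0H_N-4\qquad\text{and}\qquad\|\tilde f_\lambda-f_*\|_1\ge c \tag{16}
$$
whenever $N\in\mathcal N$, $N\ge N_1$, $\lambda\in[e^{-2N},e^{-N}]$ and $\|\hat f_\lambda-T_\lambda f_*\|_1\le1$.

To see this, let $a(x)=\int_{V_N}(\hat f_\lambda)_+dy$. By Lemma 3.2, $\|a\|_1\ge c_0H_N-3$, which gives the first inequality. For the second, let $F=T_\lambda\sum_{L\ge N'}w_Lv_L$ and $R(x)=\int|\hat f_\lambda-F|\,dy$. Theorem 2.3 gives $\|T_\lambda v_L\|_1\le CL^m$. If $\epsilon$ in (W) is small enough and $N$ is large, it follows that
$$
\|R\|_1\le2+C\epsilon H_N\le c_0H_N/4.
$$
By (10) and (W), we also have $\|F\|_{\infty,1}\le A'H_N$ for a constant $A'$. Thus $a\le\int(\hat f_\lambda)_+dy\le A'H_N+R$, and consequently
$$
\int_{V_N}\tilde f_\lambda\,dy\ge\frac a{A'H_N+R}\ge\frac{a-R}{A'H_N}.
$$
Averaging over $X$ shows that $\tilde f_\lambda$ puts mass at least $c_0/(2A')$ on $\mathcal X\times V_N$ for large $N$. The mass of $f_*$ on this set tends to $0$, because $|V_N|\to0$. This proves (16).

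*Part (i).* For large $n$, let $N(n)$ be the power of two with $e^{-2N(n)}<\lambda_n\le e^{-N(n)}$. Among the values of $N(n)$, choose an increasing sequence $\mathcal N=\{L_1,L_2,\dots\}$ and set $H_{L_r}=r!$. Since $\psi(t)=o(t^m)$, the sequence can be taken to grow so fast that
$$
w_{L_1}\le1/2,\qquad w_{L_{r+1}}\le w_{L_r}/2,\qquad w_{L_r}\psi(2L_r)\le2^{-r}.
$$
Then (W) holds with $N'=N$ and $A=2$, and the bound (15) is finite. Lemma 2.2 and (16) give the result along those $n$ for which $N(n)\in\mathcal N$.

*Part (ii).* Let $\mathcal N$ consist of all sufficiently large powers of two, and set $H_N=N^\eta$ with $0<\eta<m-\alpha$. Then (W) holds with $N'$ a small multiple of $N$, and the bound (15) is finite for $\psi(t)=t^\alpha$. We may take $N_1\in\mathcal N$. The intervals $[e^{-2N},e^{-N}]$ with $N\ge N_1$ then cover $(0,e^{-N_1}]$. Lemma 2.2 and (16) give the statement on $\hat f_{\hat\lambda}$, as well as the lower bound for $\tilde f_\lambda$ when $\lambda\in[\lambda_n,e^{-N_1}]$.

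It remains to treat $\lambda\ge e^{-N_1}$. There $\|\hat f_\lambda\|_{\mathcal H}\le e^{N_1}$, so the estimators are bounded and equicontinuous, uniformly over all samples. We have $g_\lambda\ge\min(1/2,\delta)$ on $[0,1]$ and $\langle\hat b,1\rangle_{\mathcal H}=1$. Hence
$$
\max\hat f_\lambda\ge\langle\hat f_\lambda,\hat b\rangle_{\mathcal H}\ge\min(1/2,\delta)\,\|1\|_{\mathcal H}^{-2}.
$$
The normalising integral is therefore bounded below on a cube of covariates of fixed size, and on that cube $\tilde f_\lambda\le A''$ for a constant $A''$. The quantity $\int(f_*(x,y)-A'')_+dy$ is positive and does not depend on $x$. By (B1), $\|\tilde f_\lambda-f_*\|_1$ is bounded away from zero in this range too. ∎

**Proof of Proposition 3.4.** Let $\check T_\lambda=\bigotimes_{i=0}^m\mathcal L_i(\mathcal L_i+\lambda)^{-1}$. By Lemma A.1 with $z=-\lambda$, these operators are bounded on $L^1(Z)$ uniformly in $\lambda$. They converge strongly to the identity on the dense subspace $L^2(Z)$, hence on all of $L^1(Z)$. The resolvent identity gives
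$$
\|\check f_\lambda-\check T_\lambda f_*\|_{\mathcal H}\le\lambda^{-m-1}\|\hat b-b\|_{\mathcal H}+\lambda^{-m-2}\sum_{i=0}^m\|\hat{\mathcal L}_i-\mathcal L_i\|.
$$
As in (12), the right-hand side is $O_{\mathbb P}(\lambda^{-m-2}\min(n,n_u)^{-1/2})$. Since $\|\cdot\|_1\le\|\cdot\|_{\mathcal H}$, the result follows. ∎
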